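# Reconstructing the Connectivity of a Hue Network from the Edges of Its Single-Peaked Tuning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether hue tuning is inherited from the cone-opponent pathways or built by intracortical connections is an inverse problem. We solve it for the threshold-linear ring with arbitrary continuous connectivity, afferent weights and thresholds. The data are the two angles at which each single-peaked tuning curve is cut off. Suppose these angles are smooth coordinates on the stimuli, and every subarc of an observed active arc is also observed. Then they determine every connection between coactive cells, up to a rescaling of the cells, by an explicit procedure that uses no firing rates. When all short arcs occur and a nondegeneracy condition holds, two output signals can replace the angles, up to a relabeling of the cells. For smooth convex afferent profiles and arcs of length at most $L<\pi$, we characterize the smooth data that occur. For rotation-invariant networks with smooth decreasing connectivity, the dependence of tuning width on contrast obeys a linear differential equation whose coefficient encodes the connectivity.

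## I. Introduction

Chromatic signals reach the primary visual cortex (V1) along two cone-opponent pathways, which span the isoluminant plane of the Derrington–Krauskopf–Lennie (DKL) space [1]. Cells in V1 prefer hues all around that plane. Their selectivity could come from a weighted sum of the two signals, from interactions within the cortex, or from both. The same alternatives have long been debated for orientation, where the effect of contrast on tuning width is a standard piece of evidence [2–5].

Burstein, Reid, Thomas and Cowan [6] addressed this question with a threshold-linear ring of hue-preferring cells. They assumed a two-parameter cosine connectivity and described each tuning curve through its two cutoff angles. They found numerically that the curves are stable, and that contrast narrows or widens them according to the sign of the threshold. They concluded that afferent and recurrent input both shape the tuning. This leaves open whether the two contributions can be separated when the connectivity is not assumed in advance.

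Earlier inverse results concern different data or different networks. With a step activation the rate inside a bump is known, so its width gives an integral of the kernel directly [7]. With a threshold-linear activation the profile is unknown as well. Potthast and beim Graben construct kernels from complete activity patterns, with regularization [8]. Biswas and Fitzgerald describe the threshold-linear weight matrices compatible with a limited set of steady states, given the rates of all cells [9]. Finite feedforward networks can often be identified from their outputs [10], in the rectified case through the boundaries of their linear regions [11–13].

In this article we show that the cutoff angles alone separate the two contributions. Two angles, each a function of two cone-opponent signals, carry as much information as a kernel on the two sides of its diagonal. We make this count into a reconstruction of the connections among coactive cells, valid whenever the observed arcs vary nondegenerately and are closed under shrinking. It assumes no symmetry, weak coupling or genericity. We then treat networks whose cells are hidden, determine which data can occur on arcs shorter than $\pi$, and return to the model of [6].

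Several tools are classical. The variation of a resolvent with its interval is due to Krein and Bellman [14,15]. For convolution kernels, the correspondence in Proposition 1 is Krein's theory of accelerants [14,16]. Its matrix counterpart is the parametrization by contiguous minors [17]. The linear system below also occurs in the theory of conjugate nets [18] and in hyperbolic inverse scattering [19]. To our knowledge, the connection between these objects and cutoff angles, and the resulting theorems, are new.

## II. Model

### A. Feedforward Input and Recurrent Interactions

Cells are labeled by $\theta\in\mathbb R/2\pi\mathbb Z$. Their rates evolve by

$$
\tau_0\dot a=-a+[h]_+,\qquad h(\theta)=\int w(\theta,\eta)a(\eta)\,d\eta+x\cdot f(\theta). \tag{1}
$$

A *network* is a pair of continuous functions $(w,f)$, with $w$ real and $f$ taking values in $\mathbb R^3\setminus\{0\}$. We write $K$ for the integral operator with kernel $w$. A steady state is a continuous solution of $h=K[h]_++x\cdot f$.

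In the stimulus $x=(x_0,x_1,x_2)$, the components $x_1,x_2$ are the cone-opponent signals, and $f_1,f_2$ are their weights. The threshold of cell $\theta$ is $-x_0f_0(\theta)$. The model of [6] has

$$
f=(1,\cos\theta,\sin\theta),\quad x=\beta(-T,c\cos\bar\theta,c\sin\bar\theta),\quad w=\beta[J_0+J_1\cos(\theta-\eta)], \tag{2}
$$

with gain $\beta$, threshold $T$, contrast $c$ and stimulus hue $\bar\theta$.

Multiplying $x$ by a positive number multiplies the steady states by that number. Only the ray of $x$ therefore affects which cells fire. When $x_0\ne0$ is fixed, these rays form the DKL plane.

For a continuous $\rho>0$, the *rescaling*

$$
f(\theta)\mapsto\rho(\theta)f(\theta),\qquad w(\theta,\eta)\mapsto\rho(\theta)w(\theta,\eta)/\rho(\eta) \tag{3}
$$

sends $h$ to $\rho h$. It changes the unit in which each cell's rate is measured, and cutoff angles cannot detect it. We can remove it by requiring $|f|=1$. A network is *reciprocal* if some rescaling makes $w$ symmetric.

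### B. Cutoff Laws

An *arc* is a pair $(s,t)$ with $0<t-s<2\pi$, taken modulo a common shift by $2\pi$. We identify it with the interval $[s,t]$ and write $\delta=t-s$. A family of arcs is *hereditary* if it contains every subarc of each of its members.

A *cutoff law* on an open family $D$ is a $C^2$ map $x:D\to\mathbb R^3$ such that

$$
\det(x,x_s,x_t)\ne0. \tag{4}
$$

A network *realizes* the law if, for every $(s,t)\in D$, the stimulus $x(s,t)$ has a steady state with $h>0$ inside the arc and $h<0$ outside it.

The law thus records which stimulus produces which pair of cutoff angles. Condition (4) says that the two angles are local coordinates on the stimuli. The curves on which $s$ or $t$ is constant are the *threshold curves*, along which one cell is exactly at threshold. We do not assume that the steady states are unique or stable.

## III. Results

### A. Evolution of the Edges

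For $s\le t$, put $K_{st}u=\int_s^tw(\cdot,\eta)u(\eta)\,d\eta$. Call the arc *regular* if $\mathrm{Id}-K_{st}$ is invertible on continuous functions. The operator $K_{st}$ is norm-continuous in $(s,t)$. Hence regularity is an open condition, and all arcs of small or zero length are regular.

On a regular arc define $G$ and the resolvent $R$ by

$$
G=f+K_{st}G,\qquad R(\cdot,\eta)=w(\cdot,\eta)+K_{st}R(\cdot,\eta). \tag{5}
$$

Then $(\mathrm{Id}-K_{st})^{-1}u=u+\int_s^tR(\cdot,\eta)u(\eta)\,d\eta$. A steady state active on this arc must be $h=x\cdot G$.

Subtracting (5) for two values of $t$ gives

$$
G(\theta;s,t')-G(\theta;s,t)=\int_t^{t'}R(\theta,\zeta;s,t)\,G(\zeta;s,t')\,d\zeta .
$$

The other edge is treated in the same way. At fixed $\theta$ we obtain

$$
\partial_tG(\theta)=R(\theta,t)G(t),\qquad \partial_sG(\theta)=-R(\theta,s)G(s). \tag{6}
$$

These formulas also hold with $R(\cdot,\eta)$ in place of $G$.

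Introduce the edge values, all functions of the arc:

$$
P=G(s),\quad Q=G(t),\quad p=R(s,t),\quad q=R(t,s). \tag{7}
$$

We call $p$ and $q$ the *edge couplings*. Each is the influence of one edge cell on the other, summed over all paths through the active cells.

By (6), the pair $(P,Q)$ solves

$$
X_t=pY,\qquad Y_s=-qX,\qquad X(s,s)=Y(s,s)=d(s), \tag{8}
$$

with $d=f$. For fixed $\eta$, the pair $(R(s,\eta),R(t,\eta))$ solves (8) with $d=w(\cdot,\eta)$. For fixed $\theta$, the pair $(R(\theta,s),R(\theta,t))$ solves it with $p,q$ exchanged and $d=w(\theta,\cdot)$.

The integral form of (8) is

$$
X(s,t)=d(s)+\int_s^t(pY)(s,\tau)\,d\tau,\qquad Y(s,t)=d(t)+\int_s^t(qX)(\sigma,t)\,d\sigma. \tag{9}
$$

The integrals involve only shorter arcs. By Gronwall's inequality the solution is unique, and it is bounded by $\|d\|_\infty e^{b\delta}$ when $|p|,|q|\le b$.

**Proposition 1.** *Let $I$ be a closed interval of length less than $2\pi$.*

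1. *Let $w$ be continuous on $I\times I$. If all subarcs shorter than $\ell$ are regular, and $p,q$ are bounded on them, then the subarcs of length $\ell$ are regular.*
2. *The map $w\mapsto(p,q)$ is a bijection from the continuous kernels on $I\times I$ with all subarcs regular onto the pairs of continuous functions on $\{(s,t)\in I^2:s\le t\}$ that agree for $s=t$. Its inverse is given by linear Volterra equations and is locally Lipschitz in the supremum norm.*
3. *If $p,q$ are $C^1$, then $w$ is $C^1$ on each closed side of the diagonal, and depends continuously on $p,q$ in these norms.*

The proof is in Appendix A. It remains to read the edge couplings from the data.

### B. Reconstruction of the Network

**Theorem 1.** *Suppose a network with $|f|=1$ realizes a cutoff law on an open hereditary family $D$. For every $I\in D$, the law determines $f$ on $I$ and $w$ on $I\times I$, through Eqs. (11), (12), (A1) and (A2). Every arc of $D$ is regular. If the network is reciprocal, all the steady states of the law are linearly stable.*

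*Proof.* Fix $I\in D$. Let $\ell>0$ be the largest number not exceeding $|I|$ such that all subarcs of $I$ shorter than $\ell$ are regular. On these arcs $h=x\cdot G$ vanishes at both edges, so $x\cdot P=x\cdot Q=0$. Differentiating and using (8) gives

$$
x_t\cdot P=-p\,x\cdot Q=0,\qquad x_s\cdot Q=q\,x\cdot P=0. \tag{10}
$$

Thus $P$ is a multiple of $x\times x_t$, and $Q$ is a multiple of $x\times x_s$.

Let $\hat P,\hat Q$ be continuous unit vector fields in these two directions. They are $C^1$, are computed from the law, and form a basis of $x^\perp$ by (4). Differentiating $x\cdot\hat P=x\cdot\hat Q=0$ shows that $\hat P_t$ and $\hat Q_s$ also lie in $x^\perp$. The law therefore defines continuous coefficients by

$$
\hat P_t=\lambda_1\hat P+\mu_1\hat Q,\qquad \hat Q_s=\lambda_2\hat Q-\mu_2\hat P. \tag{11}
$$

Write $P=\alpha\hat P$ and $Q=\gamma\hat Q$. Comparing components in (8), we find

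$$
\alpha_t=-\lambda_1\alpha,\quad \alpha\mu_1=p\gamma,\qquad \gamma_s=-\lambda_2\gamma,\quad \gamma\mu_2=q\alpha .
$$

As the arc shrinks to a point, $P$ and $Q$ tend to $f$, so $|\alpha|,|\gamma|\to1$. The linear equations for $\alpha$ and $\gamma$ show that neither vanishes. Each has a constant sign, and $\hat P,\hat Q$ have limits on the diagonal that agree up to sign.

Choose the sign of $\hat Q$ so that these limits agree. Then $\alpha,\gamma$ have a common sign $\epsilon$, and

$$
\begin{gathered}
\alpha=\epsilon\exp\Big(-\int_s^t\lambda_1(s,\tau)\,d\tau\Big),\qquad \gamma=\epsilon\exp\Big(\int_s^t\lambda_2(\sigma,t)\,d\sigma\Big),\\
p=\mu_1\alpha/\gamma,\qquad q=\mu_2\gamma/\alpha,\qquad f(s)=\epsilon\lim_{t\downarrow s}\hat P(s,t).
\end{gathered}\tag{12}
$$

The integrals converge at the diagonal, possibly improperly, because $\alpha$ and $\gamma$ do.

We next show that $\ell=|I|$. On subarcs of length at most $\ell/2$, the couplings are bounded by compactness. On subarcs of length between $\ell/2$ and $\ell$, the coefficients in (11) are bounded, since those arcs form a compact subset of $D$. Integrating from length $\ell/2$ bounds $|\alpha|$ and $|\gamma|$ above and away from zero. Hence $p,q$ are bounded on all subarcs shorter than $\ell$. By Proposition 1(1), the subarcs of length $\ell$ are regular. Openness and compactness now force $\ell=|I|$.

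Equation (12) determines $p,q$ independently of $\epsilon$, and Proposition 1(2) determines $w$ on $I\times I$. Reversing $\epsilon$ reverses $h=x\cdot G$, so the requirement $h>0$ inside an arc fixes $\epsilon$ and hence $f$.

Finally, the linearization of (1) is $\tau_0^{-1}(-\mathrm{Id}+\mathbf 1_{[s,t]}K)$. It is stable if the spectrum of $K_{st}$ on $L^2[s,t]$ lies to the left of $1$. In a reciprocal network we may take this compact operator to be self-adjoint. As the arc shrinks, the top of its spectrum moves continuously to $0$. It never equals $1$, because all subarcs are regular. It is therefore less than $1$ throughout. ∎

The reconstruction has a geometric reading. By (11), $\mu_1=0$ exactly when $\det(x,x_t,x_{tt})=0$, and similarly for $\mu_2$. The edge couplings thus vanish exactly where the corresponding threshold curves have zero curvature. In particular, **$w$ vanishes on $I\times I$ if and only if the threshold curves are straight over the subarcs of $I$.**

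The restriction to coactive cells is necessary. Making $w$ more negative outside the closure of $\bigcup_{I\in D}I\times I$ only adds inhibition to silent cells, and leaves the law unchanged.

#### 1. Spontaneously Active Networks

For $T<0$, the model (2) can have every cell firing at zero contrast. A stimulus then silences an arc. Call a network *spontaneously active* if $\mathrm{Id}-K$ is invertible on the whole ring and some stimulus has a steady state with $h>0$ everywhere. A law for *silent* arcs is defined as before, with the signs of $h$ reversed.

**Corollary 1.** *If two spontaneously active networks realize the same law for all silent arcs shorter than $\pi$, then one is a rescaling of the other.*

*Proof.* We use the principal pivot of linear complementarity theory [20]:

$$
K^\sharp=\mathrm{Id}-(\mathrm{Id}-K)^{-1},\qquad f^\sharp=-(\mathrm{Id}-K)^{-1}f. \tag{13}
$$

The operator $K^\sharp$ has a continuous kernel. The fully active state equals $-x\cdot f^\sharp$, so $f^\sharp$ never vanishes.

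The steady-state equation reads $(\mathrm{Id}-K)[h]_+=[-h]_++x\cdot f$. Equivalently,

$$
-h=K^\sharp[-h]_++x\cdot f^\sharp .
$$

Silent arcs of the network are therefore active arcs of its pivot. Theorem 1 determines the pivot, up to rescaling, for all pairs of cells that are not antipodal. Continuity gives the antipodal pairs. Finally, (13) is an involution that commutes with rescaling. ∎

#### 2. Analytic Networks

Strong recurrence may keep both the active and the silent arcs from becoming short. Analytic networks, which include all those with finitely many Fourier modes, are determined even then.

**Corollary 2.** *If two real-analytic networks realize the same cutoff law on a nonempty open family of arcs, then one is a rescaling of the other.*

*Proof.* Normalize $|f|=|\tilde f|=1$. Map $[s,t]$ affinely to $[0,1]$ in the Fredholm series for (5). This expresses $P,Q,p,q$ as quotients of real-analytic functions of $(s,t)\in\mathbb R^2$. The denominator equals $1$ on the diagonal, where $P=Q=f$. We may therefore shrink the family so that its arcs are regular for both networks and $P,Q\ne0$.

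By (10), $P$ and $Q$ are independent there, and $\tilde P=AP$, $\tilde Q=CQ$, with $A=\tilde P\cdot P/|P|^2$ and $C=\tilde Q\cdot Q/|Q|^2$. Equation (8) gives

$$
A_t=C_s=0,\qquad Ap=C\tilde p,\qquad Cq=A\tilde q .
$$

All these relations are identities between quotients of analytic functions, so they also hold near the diagonal. There $A=A(s)$ and $C=C(t)$, with $\tilde f=Af=Cf$. Hence $A=C$ is a constant $\pm1$, and the edge couplings agree.

Proposition 1 gives $\tilde w=w$ near the diagonal, and analyticity gives it everywhere. The sign $-1$ would imply $\tilde h=-h$ on the observed arcs, which is impossible. ∎

### C. Reconstruction from Two Outputs

We now suppose that the cells are hidden and only two output signals are seen:

$$
v(x)=Bx+\int g(\theta)a(\theta)\,d\theta\in\mathbb R^2. \tag{14}
$$

The matrix $B$ and the continuous weights $g$ are unknown. An example is the population vector, for which $B=0$ and $g=(f_1,f_2)$.

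Outputs cannot detect a *relabeling* by a diffeomorphism $\phi$ of the ring. This replaces $f$, $w$ and $g$ by

$$
f(\phi(\theta)),\qquad w(\phi(\theta),\phi(\eta))|\phi'(\eta)|,\qquad g(\phi(\theta))|\phi'(\theta)| .
$$

A rescaling replaces $g$ by $g/\rho$.

Fix $x_0\ne0$, and let $\Omega$ be a subset of the resulting stimulus plane. A network *charts* $\Omega$ if two conditions hold:

- It realizes a law with values in this plane, on an open hereditary family $D$ containing all sufficiently short arcs.
- The law extends to a homeomorphism from $D$, together with the zero-length arcs, onto $\Omega$.

Thus $\Omega$ is an annulus of stimuli beginning at the onset of activity. We evaluate $v$ on the steady states of the law.

**Theorem 2.** *Suppose two networks chart $\Omega$ and have the same output $v$ there. Then $v$ is $C^2$ in the interior of $\Omega$. If the Hessians of its two components are linearly independent on a dense set, then after a relabeling and a rescaling the networks have the same $f$, $g$ and $B$, and the same $w$ on $I\times I$ for all $I\in D$.*

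*The Hessian condition is automatic if one network has symmetric $w$ and $g=\pm(f_1,f_2)$.*

*Proof.* All the arcs are regular by Theorem 1. We have $v=Mx$, where $M=B+\int_s^tgG^{\mathsf T}d\theta$. By (6),

$$
M_t=g_tQ^{\mathsf T},\qquad M_s=-g_sP^{\mathsf T},
$$

where $g_s,g_t$ denote the values at $\eta=s,t$ of $g(\eta)+\int_s^tg(\theta)R(\theta,\eta)\,d\theta$.

Both derivatives annihilate $x$. Hence the differential of $v$ is the restriction of $M$ to the directions of the stimulus plane, and $v$ is $C^2$. Equation (10) gives

$$
D^2v(x_s,x_t)=0,\quad D^2v(x_s,x_s)=-(P\cdot x_s)g_s,\quad D^2v(x_t,x_t)=(Q\cdot x_t)g_t. \tag{15}
$$

The scalar factors are nonzero by (4) and (12). So the Hessians are independent exactly when $g_s,g_t$ are.

Consider such a point, and independent vectors $u=u_1x_s+u_2x_t$ and $u'=u_1'x_s+u_2'x_t$. By (15), $D^2v(u,u')=0$ holds exactly when $u_1u_1'=u_2u_2'=0$. The output therefore determines the unordered pair of threshold directions.

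The transition map $(s,t)\mapsto(\tilde s,\tilde t)$ between the two charts is a $C^2$ diffeomorphism in the interior. Its Jacobian is diagonal or antidiagonal on a dense set, hence everywhere. By connectedness the same alternative holds throughout. Reflecting the second ring if necessary, we may assume it is diagonal.

Lift the transition map to real angles. Since $D$ is hereditary, its sections at fixed $s$ or fixed $t$ are intervals. Thus $\tilde s=\phi(s)$ and $\tilde t=\psi(t)$, with nonvanishing derivatives. A homeomorphism of surfaces with boundary preserves the boundary, which here consists of the zero-length arcs. It follows that $\phi=\psi$ and that $\phi$ is a diffeomorphism of the ring. It is increasing because $\tilde t>\tilde s$.

After relabeling by $\phi$, the two laws coincide, and Theorem 1 identifies $f$ and $w$. The vectors $Mx=v$, $Mx_s=\partial_sv$ and $Mx_t=\partial_tv$ determine $M$. On the diagonal, $M=B$ and $M_t=gf^{\mathsf T}$. These identify $B$ and $g$.

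For the last assertion, symmetry of $w$ gives $g_s=\pm(P_1,P_2)$ and $g_t=\pm(Q_1,Q_2)$. Their determinant is $(P\times Q)_0$. It is nonzero because $P\times Q$ is a nonzero multiple of $x$, and $x_0\ne0$. ∎

The pivot (13) turns (14) into an output of the same form, with weights $(\mathrm{Id}-K^{\mathsf T})^{-1}g$. Theorem 2 therefore also applies to two spontaneously active networks whose pivots chart $\Omega$.

### D. The Laws That Occur

We next ask whether the data satisfy hidden constraints. Call $f$ an *oval* if $f=(1,F)$, where $F$ is a smooth, regular, counterclockwise simple closed plane curve of positive curvature. This permits a weak S-cone axis and an uneven distribution of preferred hues.

With $w=0$, an oval has the law

$$
x^0(s,t)=\frac{f(t)\times f(s)}{t-s},
$$

which is smooth up to the diagonal. A short bump has width $\delta$ and height of order $\delta^2$, so recurrence enters at order $\delta^3$. We therefore consider

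$$
x=x^0+\delta^3\xi(s,t), \tag{16}
$$

where $\xi$ is a smooth $\mathbb R^3$-valued function on the arcs with $0\le\delta\le L$, and $L<\pi$.

**Theorem 3.** *Let $f$ be an oval.*

1. *Suppose (16) satisfies (4) for $0<\delta\le L$. The reconstruction produces a kernel on the band $|\theta-\eta|\le L$, for which all these arcs are regular. The resulting function $H=x\cdot G$, defined for $t-L\le\theta\le s+L$, vanishes at $\theta=s,t$. Some network with input $f$ realizes $x$ on all these arcs if and only if $H$ has no other zero.*
2. *The set of smooth $\xi$ for which (4) and this condition hold is open in the $C^4$ topology. On it, the reconstructed kernel is a locally Lipschitz function of $\xi$, from the $C^4$ norm to the supremum norm.*
3. *For every smooth $\xi$, Eq. (16) is a cutoff law on all sufficiently short arcs, and some network with input $f$ realizes it there. Conversely, every smooth kernel with input $f$ realizes a law of the form (16) on all sufficiently short arcs.*

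The proof is in Appendix B. The function $H$ is computed from the data, so part 1 is a test on the data alone. Part 3 also shows that Theorem 1 applies to every smooth network with an oval input, at least for the arcs near onset, however strong its connections are.

Part 2 shows why a two-dimensional set of stimuli is needed. Start from a law satisfying part 1 and choose any nonempty open set $V$ of its arcs. Small smooth perturbations of $\xi$, supported in $V$ and transverse to $x$, are again realized. They give different kernels, because $w$ and $f$ determine the line $\{P,Q\}^\perp$ spanned by $x$. An infinite-dimensional family of networks thus shares all the cutoff data outside $V$. Within this range of arcs, cutoffs measured along the two cardinal axes, or around one circle of fixed contrast, cannot determine a general kernel.

### E. Comparison with the Rotation-Invariant Ring Model

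For a rotation-invariant network the law reduces to one curve, which relates contrast to the half-width $r=\delta/2$. Without recurrence this curve is $T/c=\cos r$, the familiar iceberg effect.

**Theorem 4.** *Let $f$ and $x$ be as in (2), with $c>0$. Let $w=W(\theta-\eta)$, where $W$ is even, $C^2$ and nonincreasing on $[0,\pi]$. Let $r_*\le\pi$ be the largest number such that all arcs of half-width $r<r_*$ are regular, and let $p(r)$ be their edge coupling. Define $y$ by*

$$
y''+4p(r)\,y'+y=0,\qquad y(0)=1,\quad y'(0)=0. \tag{17}
$$

*For $0<r<r_*$ we have $y'(r)<0$, and a steady state with cutoff angles $\bar\theta\pm r$ exists if and only if $T/c=y(r)$. These steady states are linearly stable. The curve $y$ on $[0,r]$ determines $W$ on $[0,2r]$.*

*Proof.* Identify the last two components of $\mathbb R^3$ with $\mathbb C$. For the arc centered at $\bar\theta$, symmetry gives $p=q=p(r)$ and

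$$
Q=(u,e^{i\bar\theta}z),\qquad P=(u,e^{i\bar\theta}\bar z),
$$

where $u$ and $z$ depend only on $r$. Since $\partial_t=\frac12(\partial_{\bar\theta}+\partial_r)$, Eq. (8) becomes Krein's system

$$
u'=2pu,\qquad z'=iz+2p\bar z,\qquad u(0)=z(0)=1. \tag{18}
$$

In particular $u>0$. The edge conditions $x\cdot P=x\cdot Q=0$ both read $T/c=\operatorname{Re}z/u$. Call this ratio $y$. Equation (18) gives $y'=-\operatorname{Im}z/u$, and a second differentiation gives (17). This proves necessity.

For sufficiency take $\bar\theta=0$ and put $H_r=(-y(r),1,0)\cdot G$. This even function vanishes at $\pm r$ and depends continuously on $r$ in $C^2$. Let $S$ be the set of $r\in[0,r_*)$ for which $H_r'(\theta)\le-\sin\theta$ on $[0,\pi]$. It is relatively closed, and contains $0$ because $H_0=\cos\theta-1$.

If $r\in S$, then $H_{\tilde r}'<0$ on $(0,\pi)$ for all nearby $\tilde r$. Here we use continuity in $C^2$ and the vanishing of the derivatives at $0$ and $\pi$. Thus $H_{\tilde r}$ is positive exactly inside its arc, and

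$$
H_{\tilde r}=W*[H_{\tilde r}]_++\cos\theta-y(\tilde r).
$$

The convolution of two even functions that are nonincreasing on $[0,\pi]$ has the same property. This is immediate for indicators of centered arcs, and follows in general by superposition. Hence $\tilde r\in S$. We conclude that $S=[0,r_*)$, so each $H_r$ is a steady state.

Differentiating $H_r(r)=0$ and using (6) gives $y'(r)=H_r'(r)/u(r)<0$. The law $(-y,\cos\bar\theta,\sin\bar\theta)$ therefore satisfies (4), and Theorem 1 gives stability. Finally, $p=-(y''+y)/(4y')$, and Proposition 1 recovers $W$. ∎

Along this branch, raising the contrast widens the curve when $T>0$ and narrows it when $T<0$. At $T=0$ the width is fixed at the zero of $y$, if there is one. These are the three behaviors reported in [6], and they hold for every kernel in Theorem 4.

For the kernel (2), substitute $H_r=C(\cos\theta-\cos r)$. As in the orientation model [4], this gives

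$$
y(r)=\frac{\cos r+2\beta J_0(\sin r-r\cos r)}{1-\beta J_1(r-\sin r\cos r)}. \tag{19}
$$

Suppose $J_0<0$ and $0\le\pi\beta J_1<1$, within the analytical regime of [6]. Then $\mathrm{Id}-K$ is positive definite, so $r_*=\pi$, and (19) gives $y(\pi/2)<0$. For any fixed $T<0$, the network is spontaneously active, and every silent arc shorter than $\pi$ occurs at some contrast.

By Corollary 1, every spontaneously active network with these cutoff angles is a rescaling of the cosine network. This includes competitors with asymmetric connections, uneven thresholds and arbitrary afferent weights. In the extended regime $\pi\beta J_1\ge1$, Corollary 2 gives the same conclusion among analytic networks, from any open piece of the law.

## IV. Discussion

Under the hypotheses of Theorem 1, the afferent and recurrent contributions to hue tuning can be separated using only the edges of the tuning curves. The tangents to the threshold curves at onset give the afferent weights and thresholds. The bending of those curves gives the recurrent connections. Theorem 2 carries this conclusion over to hidden cells: the map from two cone-opponent inputs to two nondegenerate outputs identifies the circuit among the cells that fire together.

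For analytic networks, Corollary 2 determines the entire kernel and input up to rescaling. An open patch of stimulus-driven responses therefore also fixes the spontaneous states that [6] interprets as color hallucinations.

The results concern one population with an exactly threshold-linear activation and single-peaked steady states. They do not cover several simultaneous peaks, or a separate inhibitory population with its own cutoff angles. Theorem 3 describes the possible data only for arcs shorter than $\pi$, and the reconstruction requires derivatives of those data. Estimation from noisy recordings remains to be studied. For a rotation-invariant network, Eq. (17) reduces the required measurement to a single curve of width against contrast.

## Appendix A: From Edge Couplings to Connectivity

We prove Proposition 1.

**Part 1.** The bound following (9) applies to $R(s,\eta)$, $R(t,\eta)$, $R(\theta,s)$ and $R(\theta,t)$, uniformly in $\theta,\eta\in I$. Integrating (6) gives

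$$
R(\theta,\eta;s,t)=w(\theta,\eta)+\int_s^tR(\theta,\tau;s,\tau)R(\tau,\eta;s,\tau)\,d\tau .
$$

Thus $(\mathrm{Id}-K_{st})^{-1}$ is uniformly bounded over the subarcs shorter than $\ell$. A norm limit of operators with uniformly bounded inverses is invertible.

**Part 2: injectivity.** Fix $\eta$ and put $(X,Y)=(R(s,\eta),R(t,\eta))$. On $s\le t\le\eta$ we have $X(s,\eta)=p(s,\eta)$. Equation (8) becomes

$$
\begin{aligned}
X(s,t)&=p(s,\eta)-\int_t^\eta(pY)(s,\tau)\,d\tau,\\
Y(s,t)&=X(t,t)+\int_s^t(qX)(\sigma,t)\,d\sigma .
\end{aligned}\tag{A1}
$$

On $\eta\le s\le t$ we have $Y(\eta,t)=q(\eta,t)$, and

$$
\begin{aligned}
Y(s,t)&=q(\eta,t)-\int_\eta^s(qX)(\sigma,t)\,d\sigma,\\
X(s,t)&=Y(s,s)+\int_s^t(pY)(s,\tau)\,d\tau .
\end{aligned}\tag{A2}
$$

In both cases $w(\theta,\eta)=X(\theta,\theta)=Y(\theta,\theta)$.

In each system, substitute the first equation for the diagonal value in the second. Use the supremum norm with weight $e^{-\kappa|s+t-2\eta|}$. If $|p|,|q|\le b$, each integral operator has norm at most $b/\kappa$. The system is therefore a contraction for $\kappa>2b$. It has a unique solution for any continuous $p,q$, with locally Lipschitz dependence on them. This proves injectivity and the Lipschitz claim.

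**Regularity and part 3.** The value $w(\theta,\eta)$ involves only the subarcs between $\theta$ and $\eta$. Map that interval affinely to $[0,1]$. Then (A1) or (A2) is an invertible linear equation on a fixed Banach space. Its operator and right side are continuous in $(\theta,\eta)$, and are $C^1$ when $p,q$ are. The solution inherits this regularity, with continuous dependence on $p,q$. The two formulas agree at $\theta=\eta$ because $p=q$ there.

**Part 2: surjectivity.** Given $p,q$, define $w$ by (A1) and (A2). Let $\ell>0$ be maximal such that all subarcs shorter than $\ell$ are regular for $w$, and let $\hat p,\hat q$ be its edge couplings on them.

For either pair of couplings, let $(X^\eta,Y^\eta)$ be the solution of (9) with those coefficients and with $d=w(\cdot,\eta)$. Each pair satisfies

$$
p(s,t)=X^{t}(s,t),\qquad q(s,t)=Y^{s}(s,t).
$$

For $(p,q)$ this holds by construction. For $(\hat p,\hat q)$ it holds by (7) and (8).

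Let $e(\delta)$ be the supremum of $|p-\hat p|+|q-\hat q|$ over subarcs of length at most $\delta$. Subtract the two versions of (9) and apply Gronwall's inequality. On any interval $0\le\delta\le\ell'<\ell$ this gives

$$
e(\delta)\le C\int_0^\delta e(\delta')\,d\delta' .
$$

Hence $e=0$, and $\hat p,\hat q$ are bounded. Part 1 and openness show that every subarc of $I$ is regular, with the prescribed couplings. ∎

## Appendix B: Realization of Cutoff Laws

We prove Theorem 3. For smooth functions, $O(\delta^k)$ means $\delta^k$ times a smooth function. Square brackets denote divided differences.

### 1. Construction of the Kernel

Since $x^0=f[s,t]\times f(s)=f[s,t]\times f(t)$, the vector triple product gives

$$
x^0\times x^0_t=m_1f(s),\qquad x^0\times x^0_s=m_2f(t),
$$

where

$$
m_1=\det(f(s),f[s,t],f[s,t,t]),\qquad m_2=\det(f(t),f[s,t],f[s,s,t]).
$$

Both are positive because $f$ is an oval. On the diagonal both equal $\frac12\det(f,f',f'')$.

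We shall also use

$$
x^0\cdot f(\theta)=(\theta-s)(t-\theta)\,k,\qquad k=\det(f(s),f[s,t],f[s,t,\theta]). \tag{B1}
$$

Convexity and positive curvature bound $k$ below by a positive constant when $\delta\le1$ and $\theta$ is within $\pi$ of the midpoint of the arc.

Differentiating $x^0\cdot f(s)=0$ in $s$ gives $\det(x^0,x^0_s,x^0_t)=m_1\,x^0\cdot f'(s)$. By (B1), this is $\delta$ times a positive smooth function near the diagonal. The perturbation in (16) changes the determinant by $O(\delta^2)$. So (4) always holds on short arcs.

Assume now that (4) holds for $0<\delta\le L$. In place of unit vectors, take $\hat P=(x\times x_t)/m_1$ and $\hat Q=(x\times x_s)/m_2$. With $\zeta=3(x^0\times\xi)/m_1$,

$$
\hat P=f(s)+\delta^2\zeta+O(\delta^3),\qquad \hat Q=f(t)-\delta^2\zeta+O(\delta^3).
$$

The vector $E=(\hat Q-\hat P)/\delta$ is smooth and equals $f'$ on the diagonal. Thus $\hat P,E$ form a smooth basis of $x^\perp$ for $0\le\delta\le L$.

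Both $\hat P_t$ and $\hat Q_s$ lie in $x^\perp$ and equal $2\delta\zeta+O(\delta^2)$. We can therefore write

$$
\hat P_t=\delta(b_1\hat P+c_1E),\qquad \hat Q_s=\delta(b_2\hat P+c_2E),
$$

with smooth coefficients satisfying $c_1=c_2$ on the diagonal. This is (11), with

$$
\lambda_1=\delta b_1-c_1,\quad \mu_1=c_1,\quad \lambda_2=c_2,\quad \mu_2=c_2-\delta b_2 .
$$

Equation (12), with $\epsilon=1$, defines smooth $p,q$ that agree on the diagonal. Proposition 1 supplies a kernel on the band for which all the arcs are regular. The kernels obtained on overlapping intervals agree by uniqueness.

The pairs $(\alpha\hat P,\gamma\hat Q)$ and $(G(s),G(t))$ both solve (8) with $d=f$, so they coincide. Hence $H=x\cdot G$ vanishes at $s$ and $t$.

Extend the kernel to the whole torus so that it is $C^1$ off the diagonal, and call the extension $w^0$. It is Lipschitz. The corresponding function $H^0$ is $C^1$, and equals $H$ on $t-L\le\theta\le s+L$. Differentiating the edge conditions and using (6) gives

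$$
\partial_\theta H^0(s)=-x_s\cdot P\ne0,\qquad \partial_\theta H^0(t)=-x_t\cdot Q\ne0. \tag{B2}
$$

### 2. Short Arcs

Consider any Lipschitz kernel and any $x$ of the form (16) such that $x\cdot G$ vanishes at $s$ and $t$. On a short arc $x\cdot f$ is of order $\delta^2$, and therefore so is $x\cdot G$. The difference

$$
x\cdot G-x^0\cdot f=\delta^3\xi\cdot f+K_{st}(x\cdot G)
$$

has Lipschitz constant at most $C\delta^3$ in $\theta$, and vanishes at both edges.

Put $\Delta=\min(|\theta-s|,|\theta-t|)$. Together with (B1), we obtain

$$
|x\cdot G-x^0\cdot f|\le C\delta^3\Delta,\qquad |x^0\cdot f|\ge C^{-1}\delta\Delta . \tag{B3}
$$

For $\delta\le\delta_0$, the function $x\cdot G$ is therefore positive inside the arc and negative outside it. The number $\delta_0>0$ depends only on $f$, a bound for $\xi$, and the Lipschitz norm of the kernel.

Applied to $w^0$, with $L$ small enough for (4), this proves the first half of part 3.

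For the converse let $w$ be smooth. On short arcs, $P$ and $Z=(Q-P)/\delta$ are smooth and independent, with diagonal values $f$ and $f'$. By (B1),

$$
x^0\cdot G(\theta)-x^0\cdot f(\theta)=\int_s^tR(\theta,\eta)\,x^0\cdot f(\eta)\,d\eta
$$

is $O(\delta^3)$, together with its $\theta$ derivative. Hence $x^0\cdot P$ and $x^0\cdot Z$ are $O(\delta^3)$. The orthogonal projection of $x^0$ onto $\{P,Z\}^\perp$ thus has the form (16) and satisfies both edge conditions. On short arcs it satisfies (4), and it is realized by (B3). This completes part 3.

### 3. The Sign Condition

Suppose a network with input $f$ realizes $x$ for $0<\delta\le L$. The proof of Theorem 1 applies with the present $\hat P,\hat Q$, whose diagonal value is $f$. It shows that the network has the constructed kernel on the band. Its steady state then equals $H$ on $t-L\le\theta\le s+L$, so $H$ has no other zero.

Conversely, suppose $H$ has no other zero. In the variables $(\theta,s,t)$, each of the regions

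$$
t-L\le\theta<s,\qquad s<\theta<t,\qquad t<\theta\le s+L
$$

is connected and contains points with arbitrarily small $\delta$. By (B3), $H$ has the required sign throughout each region.

It remains to silence the more distant cells. Choose a smooth periodic $\chi\ge0$ that vanishes exactly on $[-L,L]$ modulo $2\pi$, and put $w^N=w^0-N\chi(\theta-\eta)$ with $N\ge0$. This leaves the band unchanged, and gives

$$
H^N(\theta)=H^0(\theta)-N\int_s^t\chi(\theta-\eta)H(\eta)\,d\eta\le H^0(\theta).
$$

Let $\Sigma$ be the set of triples with $\theta$ outside the closed arc and $H^0(\theta)\ge0$. By (B3) it contains no short arcs. By (B2) it stays uniformly away from the edges. Hence $\Sigma$ is compact.

On $\Sigma$, the angle $\theta$ is outside $[t-L,s+L]$ modulo $2\pi$. Since $L<\pi$, the last integral is positive there, and so has a positive minimum. For large $N$ we have $H^N<0$ everywhere outside the arc. The network $(w^N,f)$ realizes $x$, proving part 1.

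### 4. Openness

The function $\det(x,x_s,x_t)/\delta$ is continuous and nonzero on $0\le\delta\le L$, and depends continuously on $\xi\in C^1$. Condition (4) is therefore open.

Computing the coefficients in (11) takes two derivatives of $x$ and a division by $\delta$, which costs one further derivative. Thus $\xi\mapsto(p,q)$ is locally Lipschitz from $C^4$ to $C^1$. Proposition 1 gives the Lipschitz assertion for $w$, and continuity in the $C^1$ norm on each side of the diagonal.

Consequently $\delta_0$ in (B3) can be chosen uniformly for nearby $\xi$. For $\delta_0\le\delta\le L$, the functions $H$ and $\partial_\theta H$ vary continuously with $\xi$, uniformly on their compact domain. The zeros at $s$ and $t$ remain fixed and are simple by (B2). No new zero can appear under a sufficiently small perturbation. This proves part 2. ∎
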